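\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tR}{\tilde R}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cal}{\mathsf{cal}}
\newcommand{\Dec}{\mathsf{dec}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\conv}{conv}

\title{Accuracy vs.\ Accuracy, Exactly:\\ The Computational Frontier Between Calibration and Decision Rates}
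\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Amit, Reingold and Rothblum proved that, if one-way functions exist, efficient learners cannot always be calibrated while matching the Bayes-optimal acceptance rate of a Lipschitz, non-affine decision rule. We determine this tradeoff exactly. For every class of Bayes-optimal predictors, every efficiently evaluable rule and every positive calibration tolerance, we identify the smallest rate error attainable in polynomial time. The characterization is unconditional, needs no continuity, and is the same for one group as for polynomially many. It is governed by the sets of labels from which no efficient learner can rule out even one candidate. For small circuits, the conflict occurs if and only if circuits are not PAC learnable, and it then takes its worst possible value. For a loss-minimizing rule and expected calibration error $\alpha$, that value is $(1-2\sqrt{\alpha/\theta})_+$, where $\theta\in[1/2,1]$ measures the asymmetry of the loss.
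\end{abstract}

\section{Introduction}

A risk score is usually consumed by a rule that turns it into a yes-or-no decision. An auditor can then ask two questions. Is the score calibrated? Does each group receive positive decisions at the rate it would receive under the true risks? The true risks pass both audits. Amit, Reingold and Rothblum~\cite{ARR} discovered that an efficient learner may be unable to pass both, even if its training examples carry the true risks.

Consider a lender that approves an applicant whose repayment probability exceeds $0.95$. By~\cite{ARR}, sufficiently fine calibration can force the approval rate to be wrong by $1/8$. This leaves the lender with several questions. How large can the error really be? How much is recovered by tolerating a calibration error of $0.01$? For which populations does the problem arise at all? We answer these questions exactly. For this lender, the optimal worst-case rate error at expected calibration error $0.01$ is about $0.79$. It reaches zero only when the tolerated calibration error reaches $0.2375$.

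\paragraph{Setting.}
We use the rich-label model of~\cite{ARR}. Nature is a map $R^*$ from individuals $x\in\X=\{0,1\}^n$ to distributions over $k$ types. It belongs to a known class $\cR$. The learner sees pairs $(x,R^*(x))$, with $x$ drawn from an unknown distribution, and returns a predictor $\tR$. A decision rule accepts a prediction $y$ with probability $\rho(y)$. The \emph{decision error} on a group $S$ is
\[
\Dec_S(\tR)=\bigl|\E[\rho(R^*(x))-\rho(\tR(x))\mid x\in S]\bigr|.
\]

The main theorem of~\cite{ARR} (Theorem E.1 there) treats a rule that is $M$-Lipschitz in $\ell_\infty$ and \emph{$\eps$-far from affine}, meaning that it violates affineness by more than $\eps$ on some mixture of two labels. Assuming one-way functions, it rules out decision error $\eps/2$ together with coordinate-wise calibration at bin width $\lambda\le\eps/(16M)$ and error $\alpha\le\lambda^2\eps/(60kM)$.

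\subsection{Our contributions}

\textbf{The exact frontier of every class.}
We associate with $\cR$ and $\rho$ a compact set $H$, the \emph{hidden region}. The optimal decision error at calibration error $\alpha$ is
\[
\Phi(\alpha)=\max_{p\in H}\phi_\alpha(p),
\]
where $\phi_\alpha$ is the value of an explicit linear optimization problem that involves neither features nor computation. One polynomial-time learner gets arbitrarily close to $\Phi(\alpha)$ on many groups at once. No polynomial-time learner does better, even on one group. This covers the binned calibration of~\cite{ARR}, as well as class-wise and canonical expected calibration error (ECE).

\textbf{The necessary and sufficient assumption.}
For Natures computed by small circuits there are just two possibilities. If circuits are PAC learnable, then $\Phi\equiv0$. Otherwise $\Phi$ is as large as it can be for any class. Hardness of PAC learning follows from one-way functions and is not known to imply them.

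\textbf{Sharp bounds without Lipschitz continuity.}
We characterize the rules that admit a conflict. They include every non-affine rule that is continuous at a single interior point. We compute the whole frontier for loss-minimizing rules. The method also gives the exact form of the second impossibility result of~\cite{ARR}, on classification rates and loss minimization.

\begin{table}[h]
\centering\small
\caption{Comparison with~\cite{ARR}. Here $J>\eps$ is the largest violation of affineness over mixtures of any number of labels.}
\medskip
\begin{tabular}{p{.25\linewidth}p{.25\linewidth}p{.41\linewidth}}
\toprule
 & \cite{ARR} & This paper\\
\midrule
Natures & one construction & every class, with a matching learner\\
Assumption for circuits & one-way functions & hardness of PAC learning (also necessary)\\
Rules & Lipschitz, loss-minimizing & all evaluable rules\\
Calibration error & $O(\lambda^2\eps/(kM))$ & every $\alpha\in(0,1]$\\
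Lipschitz rules & error $\ge\eps/2$ & exact; tends to $J$ under fine calibration\\
Loss-minimizing rules & error $\ge1/8$ & exact; tends to $1$ under fine calibration\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Implications for fairness.}
A regulator who sets tolerances for both audits can use $\Phi$ to tell whether they can be met together. Extending the same tolerances from the whole population to a list of overlapping groups does not change the answer.

\section{Related work}

\paragraph{Computational incompatibility.}
The model, the two notions of rate accuracy, and the idea of hiding a mixture of labels behind a pseudorandom function are from~\cite{ARR}. We know of no later improvement of its impossibility results. That paper also states a converse for nearly affine rules. Remark~\ref{rem:entropy} shows that this converse does not hold with the stated constant, so two-point distance from affineness does not determine the tradeoff.

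\paragraph{Boosting and list learning.}
Brukhim, Daniely, Mansour and Moran~\cite{BDMM} relate weak multiclass learning to learning a short list of candidate labels. Closest in spirit to our lower bound is the work of Bressan et al.~\cite{Dice}. For expected misclassification costs on a finite label set, they show that guarantees which random guessing cannot attain can be boosted to list learning. Our Lemma~\ref{lem:boost} is a variant of these boosting results, with a product potential as in RankBoost~\cite{FISS}. Our contribution is to show that efficient list learning, taken over all scales of a continuous label space, determines the calibration tradeoff from both sides.

\paragraph{Post-processing multi-calibrated predictors.}
Our learner uses the potential argument for multi-calibration~\cite{HKRR}. Calibrating extra statistics of the label appears in~\cite{DKRRY,GORSS}, and post-processing under constraints appears in~\cite{HLRY}. The additional step here is to confine each prediction to the convex hull of a learned list. For derandomization of predictors, including separate treatment of heavy points, see~\cite{NR,CGKRST}. Rich labels make that step elementary in our setting.

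\section{Overview of results and techniques}

\subsection{Decision-accuracy vs.\ calibration, class by class}

\paragraph{The problem without features.}
Suppose a population has mean label $m$ and Bayes-optimal acceptance rate $r$, and its features reveal nothing that the learner can use. All the learner can choose is a distribution $\nu$ of predictions. Calibration keeps $\nu$ near $m$, while decision-accuracy asks that $\E_\nu\rho$ be near $r$. We write $\phi_\alpha(m,r)$ for the least decision error at calibration error $\alpha$ in this problem.

\emph{Example.} For the lender above, let a fraction $s$ of applicants be certain to default and let the others lie just above the cutoff. Then $r=1-s$, and the mean lies about $0.95s$ below the cutoff. An ECE budget of $\alpha$ lifts only an $\alpha/(0.95s)$ fraction of predictions over the cutoff. The error is $1-s-\alpha/(0.95s)$, whose maximum over $s$ is $1-2\sqrt{\alpha/0.95}$.

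\paragraph{Which mixtures can a class hide?}
Divide the labels into small cells. Call a set of cells \emph{hidden} if no efficient learner, promised that all labels lie in these cells, can name for each individual a cell that does not contain the label. The hidden region $H$ consists of the pairs $(m,r)$ that, at every scale, arise by mixing labels from one hidden set.

\begin{theorem}[Informal, see Theorems~\ref{thm:upper} and~\ref{thm:lower}]\label{thm:main}
For every class of Natures and every evaluable rule, the infimum of the decision errors that polynomial-time learners can guarantee at calibration error $\alpha$ is $\max_{p\in H}\phi_\alpha(p)$.
\end{theorem}

\begin{proof}[Proof overview]
The learner starts each individual with the list of all cells and removes cells until the list is hidden. It then multi-calibrates an estimate of the pair $(R^*(x),\rho(R^*(x)))$, projecting after each update onto the convex hull of the individual's list. The truth lies in this hull, so projection does not slow convergence. The hull lies near $H$, so at each estimate the problem without features has a solution of value at most about $\Phi(\alpha)$. The final prediction is drawn from that solution.

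Conversely, take $p\in H$ and a learner that beats $\phi_\alpha(p)$. Mix the cells of a hidden set in the proportions that produce $p$. Some calibration test, composed with the learned predictor, must then distinguish two of the cells. This holds for every choice of distributions inside the cells. We can therefore boost while keeping the mixing proportions fixed. The result rules out one cell per individual, a contradiction.
\end{proof}

\subsection{The worst case}

The largest possible hidden region is the convex hull $K$ of the closed graph of $\rho$. Write $\Phi_{\max}(\alpha)=\max_{p\in K}\phi_\alpha(p)$.

\begin{theorem}[Informal, see Theorems~\ref{thm:dichotomy} and~\ref{thm:owf}]
For small circuits, $\Phi\equiv0$ if circuits are PAC learnable, and $\Phi=\Phi_{\max}$ otherwise. Under one-way functions, the bound $\Phi_{\max}$ holds already under the uniform distribution, against any non-negligible success probability.
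\end{theorem}

\begin{theorem}[Informal, see Theorems~\ref{thm:lip}, \ref{thm:rules} and~\ref{thm:threshold}]
For Lipschitz rules, the bound $\eps/2$ of~\cite{ARR} improves to $J-\eps/8>7\eps/8$, and it persists up to $\alpha$ of order $\lambda\eps/(k\log(2+M))$. A rule has no conflict at any calibration precision exactly when its upper semicontinuous envelope is concave and its lower semicontinuous envelope is convex. For loss-minimizing rules and ECE, $\Phi_{\max}(\alpha)=(1-2\sqrt{\alpha/\theta})_+$.
\end{theorem}

\subsection{Classification-accuracy vs.\ loss minimization}

Suppose the losses of the two actions differ by at most $b$, with equality on some type. Theorem F.1 of~\cite{ARR} shows that matching the Bayes-optimal rate to within $\eps$ can cost $b/8-O(\eps)$ in loss, relative to the best constant action.

\begin{theorem}[Informal, see Theorem~\ref{thm:loss}]
The hidden region determines this cost for every class. Its worst-case value is $b(1-\eps)^2/4$.
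\end{theorem}

\subsection{Limitations and implications}

\paragraph{Limitations.}
The number of types, the rule and the tolerances are fixed while $n$ grows. Our running times contain large constants that depend on them, at least exponentially in $k$. Groups are given as an explicit list. The class-by-class characterization concerns distribution-free learning, and its lower bound holds for infinitely many $n$. Identifying $H$ for a particular class can be an open problem in learning theory; Corollary~\ref{cor:two} shows that this is unavoidable.

\paragraph{Implications.}
Hidden subpopulations were introduced in~\cite{ARR} as a sufficient condition for a conflict. In the list-learning sense used here, they are its only cause. Moreover, the multi-calibrated estimate does not depend on the calibration measure, and it depends on $\alpha$ only through the precision required. A point on either frontier can thus be chosen after training.

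\appendix

\section{Appendix roadmap}

Appendix~\ref{sec:prelim} defines the frontier. Appendix~\ref{sec:upper} gives the learner that reaches it. Appendix~\ref{sec:lower} proves the matching lower bound and identifies the hidden region of circuits. Appendix~\ref{sec:evaluate} evaluates the worst-case frontier, and Appendix~\ref{sec:loss} treats loss minimization. Three supporting lemmas are proved in Appendix~\ref{sec:deferred}.

\section{Preliminaries}\label{sec:prelim}

Fix $k\ge2$ and let $d=k+1$. Let $\Delta\subset\mathbb R^k$ be the probability simplex, with vertices $e_t$. Labels and predictions are read and written by algorithms, so they lie in $\Y=\Delta\cap\mathbb Q^k$. Unmarked norms are $\ell_1$ norms, $s_+=\max\{s,0\}$, and $\ln_+s=(\ln s)_+$.

A \emph{rule} is any map $\rho:\Y\to[0,1]$. Put
\[
u(y)=(y,\rho(y))\in\mathbb R^d,\qquad Z=\overline{u(\Y)},\qquad K=\conv Z .
\]
The set $K$ is compact. Its $\ell_1$ diameter and its squared Euclidean diameter are both at most $3$. We write its points as $p=(m,r)$, and abbreviate $u^*(x)=u(R^*(x))$.

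A \emph{class of Natures} is a sequence $\cR=(\cR_n)$ of sets of maps $\{0,1\}^n\to\Y$, nonempty for large $n$, whose values have bit length $\poly(n)$. An \emph{instance} consists of $R^*\in\cR_n$ and an arbitrary distribution $D$ on $\X=\{0,1\}^n$. Learners are uniform randomized algorithms that receive $1^n$ and independent examples $(x,R^*(x))$ with $x\sim D$. Their outputs are circuits. Constants may depend on $k$, $\rho$, $\cR$, the calibration measure and the tolerances $\alpha,\eps,\eta$.

\subsection{Calibration}

Let $W$ be a nonempty set of \emph{tests} $w:\Y\to[-1,1]^k$, closed under negation. For a group $S$, and for $m\in\Delta$ and a finitely supported distribution $\nu$ on $\Y$, define
\[
\Cal_S(\tR)=\sup_{w\in W}\E\bigl[\ip{w(\tR(x))}{R^*(x)-\tR(x)}\mid x\in S\bigr],
\qquad
c(m,\nu)=\sup_{w\in W}\E_{z\sim\nu}\ip{w(z)}{m-z}.
\]
We drop the subscript when $S=\X$. We require that each $m\in\Y$ has a finite set $W_m\subseteq W$ of rational-valued, polynomial-time computable tests that attains $c(m,\nu)$ for every $\nu$. Every finite family of such tests qualifies. The main examples are the following.
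\begin{itemize}
\item \emph{Binned calibration.} Split $[0,1]$ into $1/\lambda$ intervals $I$ of length $\lambda$, and take $w(z)=\pm\one[z_t\in I]\,e_t$. Then $\Cal\le\alpha$ is exactly the $(\alpha,\lambda)$-coordinate-wise calibration of~\cite{ARR}. On proper subgroups our requirement is stronger, because it conditions on $S$.
\item \emph{ECE.} For canonical ECE take all $w:\Y\to[-\frac12,\frac12]^k$. For class-wise ECE require also that $w_t(z)$ depend only on $z_t$. In both cases $c(m,\nu)=\frac12\E_\nu\|z-m\|$, attained by the single test $w_t(z)=\frac12\operatorname{sign}(m_t-z_t)$. For $k=2$ both are the usual binary ECE.
\end{itemize}

\begin{definition}[Value without features]
For $\alpha>0$ and $(m,r)\in K$, let
\[
\phi_\alpha(m,r)=\inf\bigl\{|\textstyle\E_\nu\rho-r| : \nu\text{ finitely supported on }\Y,\ c(m,\nu)\le\alpha\bigr\}.
\]
\end{definition}
A point mass close to $m$ is always feasible, so $\phi_\alpha\in[0,1]$.

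\begin{lemma}\label{lem:stable}
For $\alpha>0$ and $\eta\ge0$ we have $\phi_\alpha(p)\le\phi_{\alpha+\eta}(p)+\eta/\alpha$. If $\alpha\le1$, then $|\phi_\alpha(p)-\phi_\alpha(p')|\le\|p-p'\|/\alpha$.
\end{lemma}

\subsection{The hidden region}

A \emph{grid} $G$ is a partition of $\Y$ into finitely many nonempty cells such that the cell of a label is computable in polynomial time. Its \emph{mesh} is the largest diameter of $u(a)$ over cells $a\in G$. A rule is \emph{evaluable} if it has grids of arbitrarily small mesh. This holds if $\rho$ can be approximated to each fixed accuracy in polynomial time, and in particular for every uniformly continuous rule. Whenever the hidden region is used, we assume that $\rho$ is evaluable.

\begin{definition}[Hidden set]
Let $\emptyset\ne A\subseteq G$. An \emph{$A$-instance} is an instance in which $R^*(x)\in\bigcup A$ with probability one. The set $A$ is \emph{resolvable} if some algorithm does the following for all large $n$. Given $\xi\in(0,1)$ and examples from any $A$-instance, it runs in time $\poly(n,1/\xi)$ and, with probability at least $1-\xi$, outputs an \emph{eliminator} $\chi:\X\to A$ with
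\[
\Pr_{x\sim D}[R^*(x)\in\chi(x)]\le\xi .
\]
Otherwise $A$ is \emph{hidden}.
\end{definition}

Thus resolving $A$ means learning a list of $|A|-1$ cells that contains the label. A singleton $A$ is hidden exactly when $A$-instances exist for infinitely many $n$.

\begin{definition}[Hidden region and frontier]
Let $K_A$ be the closed convex hull of $u(\bigcup A)$. Define
\[
H_G=\bigcup_{A\subseteq G\text{ hidden}}K_A,\qquad H=\bigcap_{G}H_G,
\]
and, for $\alpha\in(0,1]$, let $\Phi(\alpha)=\max_{p\in H}\phi_\alpha(p)$ and $\Phi_{\max}(\alpha)=\max_{p\in K}\phi_\alpha(p)$.
\end{definition}

\begin{lemma}\label{lem:compact}
If $G'$ refines $G$, then $H_{G'}\subseteq H_G$. The set $H$ is nonempty and compact. For all $\eta,\delta>0$ there is a grid $G$ of mesh at most $\delta$ such that every point of $H_G$ is within $\eta$ of $H$.
\end{lemma}

\section{Translating lists of labels to accuracy of decisions}\label{sec:upper}

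We first learn a multi-calibrated estimate of $u^*$ whose values all lie near $H$.

\begin{proposition}\label{prop:estimate}
For every $\eta\in(0,1]$ there are a finite set $N\subset K$, all of whose points are within $\eta$ of $H$, and a learner with the following guarantee for all large $n$. Given $\gamma\in(0,1)$ and a list $\C$ of groups described by circuits, it runs in time polynomial in $n$, $1/\gamma$ and the size of $\C$. On every instance, with probability at least $1-\gamma$, it outputs $P:\X\to N$ such that
\begin{equation}\label{eq:mc}
\sum_{p\in N}\bigl\|\E\bigl[\one[x\in S,\ P(x)=p]\,(u^*(x)-p)\bigr]\bigr\|\le\eta\,(D(S)+\gamma)\qquad\text{for all }S\in\C.
\end{equation}
\end{proposition}

\begin{proof}
We may take $\eta$ rational. Put $\tau=\eta/(2d)$ and $\delta=\eta^2/(16d)$, so that $\tau^2d+4\delta=\tau\eta$. Take $G$ from Lemma~\ref{lem:compact}. For each hidden $A\subseteq G$ fix a finite $\delta$-net $N_A\subseteq K_A$, and let $N$ be the union of these nets.

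\emph{Step 1: lists.} Let $\xi=2^{-|G|}\tau\eta\gamma/8$. For each resolvable $A$ we obtain $\chi_A:\X\to A$ such that, except with probability $2\xi$,
\[
\Pr_{x\sim D}[R^*(x)\in\chi_A(x)]\le\xi .
\]
To do so, draw a sample of size $\poly(n,1/\xi)$ and run the algorithm for $A$ on the examples labeled in $\bigcup A$. If there are too few, use a constant function. When these labels have probability at least $\xi$, there are enough examples except with probability $\xi$. When they have smaller probability, any $\chi_A$ works.

Given $x$, start from $A=G$. While $A$ is nonempty and resolvable, delete $\chi_A(x)$ from it. Call the result $A(x)$; if it is empty, replace it by a fixed hidden set. Thus $A(x)$ is always hidden. Call $x$ \emph{bad} if the cell of $R^*(x)$ was deleted. A union bound over $A$ gives $\Pr[x\text{ bad}]\le\tau\eta\gamma/8$. Every other $x$ satisfies $u^*(x)\in K_{A(x)}$. This step fails with probability less than $\gamma/2$.

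\emph{Step 2: calibration inside the lists.} Initially let $P(x)$ be a fixed point of $N_{A(x)}$. For $S\in\C$ and $g:N\to\{\pm1\}^d$, put
\[
V(S,g)=\E\bigl[\one[x\in S]\,\ip{g(P(x))}{u^*(x)-P(x)}\bigr].
\]
The left side of~\eqref{eq:mc} equals $\max_gV(S,g)$. In each round, use fresh examples to estimate all the quantities $V(S,g)-\frac{3\eta}4(D(S)+\gamma)$ to within $\frac\eta4(D(S)+\gamma)$. This is possible for two reasons. The inner product is within $2\delta\le\eta/4$ of a tabulated rational number that depends only on $g$, $P(x)$ and the cell of $R^*(x)$. Hoeffding's inequality then brings the sampling error below $\eta\gamma/4$.

If no estimate is positive, stop; then~\eqref{eq:mc} holds. Otherwise we have found $(S,g)$ with $V(S,g)\ge\frac\eta2(D(S)+\gamma)$. For $x\in S$, take the Euclidean projection of $P(x)+\tau g(P(x))$ onto $K_{A(x)}$, and let $P'(x)$ be a point of $N_{A(x)}$ within $\delta$ of it. Outside $S$ let $P'=P$. The update is a lookup in a fixed finite table.

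Projection onto a convex set does not increase the distance to its points. Rounding increases the squared distance by at most $2\sqrt3\,\delta\le4\delta$. So for $x\in S$ that is not bad,
\[
\|P'-u^*\|_2^2\le\|P-u^*\|_2^2-2\tau\ip{g(P)}{u^*-P}+\tau^2d+4\delta .
\]
For bad $x$ the same holds after adding $4$ on the right, since the left side is at most $3$ and the right side is at least $-6\tau\ge-1$. Hence the potential $\E\|P-u^*\|_2^2\in[0,3]$ drops by at least
\[
\tau\eta(D(S)+\gamma)-\tau\eta D(S)-4\Pr[x\text{ bad}]\ge\tau\eta\gamma/2 .
\]
There are at most $6/(\tau\eta\gamma)$ updates, and we abort if this number is exceeded. Polynomially many examples make all estimates accurate with probability $1-\gamma/2$. The output circuit computes $A(x)$ and replays the updates.
\end{proof}

\begin{theorem}[The frontier is attainable]\label{thm:upper}
Fix $\alpha,\eta\in(0,1]$. There is a learner with the following guarantee for all large $n$. Given $\gamma\in(0,1)$ and a list $\C$ of groups of mass at least $\gamma$, it runs in time polynomial in $n$, $1/\gamma$ and the size of $\C$. On every instance, with probability at least $1-\gamma$, it outputs a deterministic map $\tR:\X\to\Y$ with
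\[
\Cal_S(\tR)\le\alpha\quad\text{and}\quad\Dec_S(\tR)\le\Phi(\alpha)+\eta\qquad\text{for all }S\in\C .
\]
\end{theorem}

\begin{proof}
Let $\eta_0=\alpha\eta/13$, and take $N$ from Proposition~\ref{prop:estimate} at accuracy $\eta_0$. For $p=(m,r)\in N$, take a nearly optimal distribution for $\phi_{\alpha-4\eta_0}(p)$ and perturb its weights to be dyadic. By both parts of Lemma~\ref{lem:stable}, this gives $\nu_p$ with
\begin{equation}\label{eq:nu}
c(m,\nu_p)\le\alpha-3\eta_0,\qquad
|\textstyle\E_{\nu_p}\rho-r|\le\phi_{\alpha-4\eta_0}(p)+\eta_0\le\Phi(\alpha)+10\eta_0/\alpha .
\end{equation}
Let $O$ be the union of the supports of these distributions, and put $\beta=\bigl(\eta_0\gamma^2/(3d|O||\C|)\bigr)^2$.

Draw a sample $T$ of size $O(\beta^{-1}\log(1/(\beta\gamma)))$. With probability $1-\gamma/3$ it contains every point of mass at least $\beta$. Run Proposition~\ref{prop:estimate} with parameter $\gamma/3$ on the groups $S\setminus T$ to obtain $P$. For $x\in T$, set $\tR(x)=R^*(x)$. For other $x$, draw $\tR(x)$ from $\nu_{P(x)}$, using as random bits the value at $x$ of a pairwise independent hash function. Once the hash function is chosen, $\tR$ is deterministic.

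For $z\in O$ define three vectors in $\mathbb R^d$:
\begin{align*}
B_{S,z}&=\E\bigl[\one[x\in S\setminus T]\,\one[\tR(x)=z]\,(u^*(x)-u(z))\bigr],\\
B'_{S,z}&=\E\bigl[\one[x\in S\setminus T]\,\nu_{P(x)}(z)\,(u^*(x)-u(z))\bigr],\\
B''_{S,z}&=\E\bigl[\one[x\in S\setminus T]\,\nu_{P(x)}(z)\,(P(x)-u(z))\bigr].
\end{align*}
Over the choice of hash function, $B_{S,z}$ has mean $B'_{S,z}$, and each coordinate has variance at most $\sum_{x\notin T}D(x)^2\le\beta$. By Markov's inequality, with probability $1-\gamma/3$, every $S\in\C$ satisfies $\sum_z\|B_{S,z}-B'_{S,z}\|\le\eta_0\gamma$. By~\eqref{eq:mc}, $\sum_z\|B'_{S,z}-B''_{S,z}\|\le2\eta_0D(S)$. Therefore
\begin{equation}\label{eq:B}
\sum_z\|B_{S,z}-B''_{S,z}\|\le3\eta_0D(S).
\end{equation}

Points of $T$ contribute to neither error. So $D(S)\Cal_S(\tR)=\sup_w\sum_z\ip{(w(z),0)}{B_{S,z}}$, and $D(S)\Dec_S(\tR)$ is the absolute value of the last coordinate of $\sum_zB_{S,z}$. With $B''$ in place of $B$, \eqref{eq:nu} bounds these two expressions by $D(S)(\alpha-3\eta_0)$ and $D(S)(\Phi(\alpha)+10\eta_0/\alpha)$. Adding~\eqref{eq:B} finishes the proof.
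\end{proof}

\section{When calibration limits accuracy of decisions}\label{sec:lower}

Fix an instance and $p\in K$. Call $g:\X\to[-1,1]$ \emph{$\eta$-blind at $p$} if
\[
\bigl\|\E[g(x)(u^*(x)-p)]\bigr\|\le\eta .
\]
Blindness of a few functions is enough to reduce to the problem without features.

\begin{lemma}\label{lem:blind}
Fix $p\in K$, $\alpha\in(0,1]$ and $\eta>0$. There are $\eta_0>0$ and a finite set $F$ of polynomial-time computable maps $\Y\to[-1,1]$ with the following property. On any instance, if $\Cal(\tR)\le\alpha$ and $f\circ\tR$ is $\eta_0$-blind at $p$ for all $f\in F$, then $\Dec(\tR)>\phi_\alpha(p)-\eta$.
\end{lemma}

\begin{proof}
Write $p=(m,r)$. Take a rational $\eta_0>0$ with $(k+3)\eta_0<\alpha\eta$, and $m'\in\Y$ within $\eta_0$ of $m$. Let $F$ consist of the constant $1$ and the coordinates of the tests in $W_{m'}$. Let $\nu$ be the law of $\tR(x)$. For $w\in W_{m'}$,
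\[
\E\ip{w(\tR)}{m'-\tR}=\E\ip{w(\tR)}{R^*-\tR}+\E\ip{w(\tR)}{m-R^*}+\E\ip{w(\tR)}{m'-m}\le\alpha+k\eta_0+\eta_0 .
\]
Hence $c(m,\nu)\le c(m',\nu)+\eta_0\le\alpha+(k+2)\eta_0$. By Lemma~\ref{lem:stable}, $|\E_\nu\rho-r|\ge\phi_\alpha(p)-(k+2)\eta_0/\alpha$. Blindness of the constant gives $|\E\rho(R^*)-r|\le\eta_0$, and the triangle inequality concludes.
\end{proof}

To show that efficient learners are blind on $H$, we use boosting. Suppose each example has size $\poly(n)$ and reveals the class $a(x)$ of its point $x$, in a fixed finite set $A$ with $|A|\ge2$. A \emph{separator} receives, for each $a\in A$, an explicit distribution $D_a$ with dyadic weights on examples of class $a$, all from the same target. It runs in polynomial time. With probability at least $1/\poly(n)$, it outputs a circuit $g:\X\to[-1,1]$ with
\[
\max_a\E_{D_a}g-\min_a\E_{D_a}g\ge\sigma ,
\]
where $\sigma>0$ is a constant. The size of $g$ must be at most a fixed polynomial in $n$, whatever the $D_a$ are.

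\begin{lemma}\label{lem:boost}
Given a separator, one can do the following in time $\poly(n,1/\xi)$, under any distribution of examples: with probability $1-\xi$, find $\chi:\X\to A$ such that $\Pr[\chi(x)=a(x)]\le\xi$.
\end{lemma}

\begin{proposition}\label{prop:hide}
Let $p\in H$ and $\eta>0$, and let $Q$ be a positive polynomial. Consider a polynomial-time learner that outputs a constant number of circuits $\X\to[-1,1]$. For infinitely many $n$ there is an instance on which, with probability more than $1-1/Q(n)$, all its outputs are $\eta$-blind at $p$.
\end{proposition}

\begin{proof}
Take a grid of mesh at most $\delta=\eta/4$ and a hidden set $A$ with $p\in K_A$. Pick $u_a\in u(a)$ for each $a\in A$. Every point of $K_A$ is within $\delta$ of $\conv\{u_a\}$. So there is a dyadic probability vector $\mu$ such that $\bar p=\sum_a\mu_au_a$ is within $2\delta$ of $p$.

Let $R^*\in\cR_n$, and let $D_a$ be any distribution on points whose label lies in $a$. Consider the instance with $D=\sum_a\mu_aD_a$. For $g:\X\to[-1,1]$ put $g_a=\E_{D_a}g$. Since $\sum_a\mu_a(u_a-\bar p)=0$,
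\begin{equation}\label{eq:gap}
\bigl\|\E_D[g(u^*-p)]\bigr\|\le3\delta+\Bigl\|\sum_a\mu_a\bigl(g_a-\min_{a'}g_{a'}\bigr)(u_a-\bar p)\Bigr\|\le3\delta+3\bigl(\max_ag_a-\min_ag_a\bigr).
\end{equation}
If $|A|=1$, every $g$ is therefore blind on every $A$-instance, and such instances exist for infinitely many $n$.

Let $|A|\ge2$, and suppose that the proposition fails. Then, for all large $n$ and on every instance, some output is not blind with probability at least $1/Q(n)$. Given explicit distributions $D_a$, run the learner on examples from $\sum_a\mu_aD_a$, and return the output with the largest gap. By~\eqref{eq:gap} this is a separator with $\sigma=\delta/3$. Its output size is bounded by the learner's running time, which depends only on $n$. By Lemma~\ref{lem:boost}, $A$ is resolvable, a contradiction.
\end{proof}

\begin{theorem}[The frontier cannot be crossed]\label{thm:lower}
Fix $\alpha\in(0,1]$, $\eta>0$, a positive polynomial $Q$ and a polynomial-time learner. For infinitely many $n$ there is an instance on which
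\[
\Pr\bigl[\Cal(\tR)\le\alpha\text{ and }\Dec(\tR)\le\Phi(\alpha)-\eta\bigr]<1/Q(n).
\]
\end{theorem}

\begin{proof}
Let $p\in H$ maximize $\phi_\alpha$, and take $\eta_0$ and $F$ from Lemma~\ref{lem:blind}. Apply Proposition~\ref{prop:hide} at accuracy $\eta_0$ to the learner that outputs $f\circ\tR$ for all $f\in F$.
\end{proof}

\subsection{Hardness of learning is necessary and sufficient}

PAC learning here is distribution-free and in polynomial time, with arbitrary circuits as hypotheses.

\begin{corollary}[Two labels]\label{cor:two}
Let $\mathcal F$ be a class of Boolean functions, let $y_0\ne y_1$ be labels, and let $\cR$ consist of the maps $x\mapsto y_{f(x)}$ for $f\in\mathcal F$. If $\mathcal F$ is PAC learnable, then $\Phi\equiv0$. Otherwise $H$ is the whole segment from $u(y_0)$ to $u(y_1)$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:compact} it suffices to use grids in which $\{y_0\}$ and $\{y_1\}$ are cells. A set containing any other cell is resolved by always naming that cell. Resolving the remaining pair is the same as PAC learning $\mathcal F$. Finally, $\phi_\alpha(u(y))=0$ for every label $y$.
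\end{proof}

\begin{theorem}[Dichotomy for circuits]\label{thm:dichotomy}
Let $\cR_n$ consist of the Natures computed by circuits of size at most $n^2$. If Boolean circuits are PAC learnable, then $H\subseteq Z$ and $\Phi\equiv0$. Otherwise $H=K$ and $\Phi=\Phi_{\max}$.
\end{theorem}

\begin{proof}
Suppose circuits are learnable, and let $A$ contain distinct cells $a,a'$. Learn the predicate $R^*(x)\in a$, which has a polynomial-size circuit. Eliminate $a'$ where the hypothesis accepts and $a$ elsewhere. This resolves $A$. Only singletons can be hidden, so letting the mesh tend to zero gives $H\subseteq Z$. The function $\phi_\alpha$ vanishes on $u(\Y)$, and hence on $Z$ by continuity.

Conversely, suppose $H\ne K$. Since $K_G=K$, some whole grid $G=\{a_1,\dots,a_j\}$ is resolvable, and necessarily $j\ge2$. Fix labels $y_i\in a_i$. We show how to learn an unknown circuit $f$. By padding, we may assume that it has $n$ inputs and size at most $n$, with $n$ large.

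Define a Nature on $jn$ bits by mapping $(x_1,\dots,x_j)$ to $y_i$, where $i$ is the first index with $f(x_i)=1$, or $i=1$ if there is none. It has size $O(n)$, so it lies in $\cR_{jn}$. Suppose we are given distributions $D_0$ and $D_1$ on $f^{-1}(0)$ and $f^{-1}(1)$. Generate examples by choosing $i$ uniformly, drawing $x_i$ from $D_1$ and the other blocks from $D_0$, and attaching the label $y_i$. With probability at least $1-1/(4j)$, we obtain an eliminator $\chi$ of error at most $1/(4j)$ on this distribution.

Now draw a uniform $i$ and blocks $x_l\sim D_0$ for $l\ne i$, and set
\[
g(x)=\one[\chi(x_1,\dots,x_{i-1},x,x_{i+1},\dots,x_j)=a_i].
\]
Over these choices, $\E_{D_1}g$ has mean at most $1/(4j)$. The mean of $\E_{D_0}g$ is $1/j$, because the input of $\chi$ is then independent of $i$. The difference is at most $1$, so it is at least $1/(2j)$ with probability at least $1/(4j)$. This is a separator for the two classes of $f$. Lemma~\ref{lem:boost} yields a function that equals $f$ with probability at most $\xi$, and its negation is the desired hypothesis.
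\end{proof}

Under the assumption of~\cite{ARR}, the sharp bound holds with the quantifiers of that paper. We use the theorem that one-way functions imply pseudorandom functions~\cite{GGM,HILL}. These are polynomial-time computable keyed functions on $\{0,1\}^n$ that no polynomial-time oracle algorithm distinguishes from a random function with non-negligible advantage.

\begin{theorem}\label{thm:owf}
Assume one-way functions exist. Let $\rho$ be any rule, $\alpha\in(0,1]$ and $\eta>0$. There is a sequence of Natures with polynomial-size circuits such that, under the uniform distribution, every polynomial-time learner achieves $\Cal\le\alpha$ and $\Dec\le\Phi_{\max}(\alpha)-\eta$ with only negligible probability.
\end{theorem}

\begin{proof}
Let $p\in K$ maximize $\phi_\alpha$, and take $\eta_0$ and $F$ from Lemma~\ref{lem:blind}. Choose labels $y_1,\dots,y_j$ and dyadic weights $\mu$ such that $\bar p=\sum_i\mu_iu(y_i)$ is within $\eta_0/2$ of $p$. Use a constant number of pseudorandom output bits at $x$ to sample an index $i(x)$ according to $\mu$, and set $R^*(x)=y_{i(x)}$. For $g:\X\to[-1,1]$,
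\[
\E[g(u^*-\bar p)]=\sum_i\E\bigl[g(x)(\one[i(x)=i]-\mu_i)\bigr]\,u(y_i).
\]
As $\|u(y_i)\|\le2$, the function $g$ is $\eta_0$-blind at $p$ if all $j$ coefficients have absolute value at most $\beta=\eta_0/(4j)$.

Consider the distinguisher that runs the learner on labels generated by its oracle. It then estimates these coefficients for each $g=f\circ\tR$, $f\in F$, from $n$ fresh uniform points. It accepts if some estimate exceeds $\beta/2$ in absolute value. Except with negligible probability, the fresh points are distinct and were not used in training. With a random oracle their indices are then independent samples from $\mu$, so acceptance is negligible by Hoeffding's inequality. With any oracle, a coefficient larger than $\beta$ in absolute value causes acceptance except with negligible probability. Hence, over a random key, all the $f\circ\tR$ are blind except with negligible probability. By Lemma~\ref{lem:blind}, the learner's success probability is negligible.

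It remains to fix the keys. For each learner and each integer $l$, Markov's inequality shows that only a negligible fraction of keys give success probability above $n^{-l}$. There are countably many such pairs. By the Borel--Cantelli lemma, almost every sequence of keys defeats all learners.
\end{proof}

\section{Evaluating the frontier}\label{sec:evaluate}

We begin with a consequence of binned calibration. Suppose $c(m,\nu)\le\alpha$, and let $I_t$ be the bin containing $m_t$. On any other bin $I$ the sign of $z_t-m_t$ is constant, so
\begin{equation}\label{eq:bin}
\E_\nu\bigl[|z_t-m_t|\,\one[z_t\in I]\bigr]\le\alpha\qquad(I\ne I_t).
\end{equation}
Since $\|z-m\|_\infty\le\lambda+\sum_t|z_t-m_t|\one[z_t\notin I_t]$, summing over bins gives
\begin{equation}\label{eq:transport}
\E_\nu\|z-m\|_\infty\le\lambda+k\alpha/\lambda .
\end{equation}

\subsection{Lipschitz rules}

Extend a uniformly continuous rule to $\Delta$, and let $J=\max_{(m,r)\in K}|r-\rho(m)|$. If $\rho$ is $\eps$-far from affine, then $J>\eps$.

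\begin{theorem}\label{thm:lip}
Let $\rho$ be $M$-Lipschitz in $\ell_\infty$, and put $\Lambda=\min\{M,\,4+2\ln_+M\}$. For binned calibration and every $(m,r)\in K$,
\[
|r-\rho(m)|-M\lambda-k\Lambda\alpha/\lambda\ \le\ \phi_\alpha(m,r)\ \le\ |r-\rho(m)| .
\]
In particular, if $\lambda\le\eps/(16M)$ and $\alpha\le\lambda\eps/(16k\Lambda)$, then $J-\eps/8\le\Phi_{\max}(\alpha)\le J$.
\end{theorem}

\begin{proof}
Point masses approaching $m$ give the upper bound. For the lower bound we may assume $M\lambda\le1$. For feasible $\nu$,
\[
|\textstyle\E_\nu\rho-\rho(m)|\le M\lambda+\displaystyle\sum_t\E_\nu\bigl[\min\{1,M|z_t-m_t|\}\,\one[z_t\notin I_t]\bigr].
\]
If exactly $i$ bins lie between $I$ and $I_t$, then $|z_t-m_t|\ge i\lambda$ on $I$. By~\eqref{eq:bin}, such a bin contributes at most $\alpha\min\{M,1/(i\lambda)\}$. Each coordinate therefore contributes at most $M\alpha/\lambda$, and also at most
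\[
2\alpha\Bigl(M+\frac1\lambda\int_0^1\min\{M,1/s\}\,ds\Bigr)\le\frac{2\alpha}\lambda\,(2+\ln_+M).\qedhere
\]
\end{proof}

This range of parameters contains that of~\cite[Theorem E.1]{ARR}. That theorem therefore follows from Theorems~\ref{thm:owf} and~\ref{thm:lip}, with $7\eps/8$ in place of $\eps/2$.

\subsection{Arbitrary rules}

Let $\rho^-(m)$ and $\rho^+(m)$ be the smallest and largest $r$ with $(m,r)\in Z$. These are the lower and upper semicontinuous envelopes of $\rho$ on $\Delta$. Put
\[
\Gamma=\sup_{(m,r)\in K}\operatorname{dist}\bigl(r,[\rho^-(m),\rho^+(m)]\bigr).
\]
For uniformly continuous rules, $\Gamma=J$.

\begin{theorem}\label{thm:rules}
For every rule, $\Phi_{\max}(\alpha)\le\Gamma$. Moreover $\Phi_{\max}(\alpha)\to\Gamma$ for ECE as $\alpha\to0$, and for binned calibration as $\lambda\to0$ and $\alpha/\lambda\to0$. We have $\Gamma=0$ if and only if $\rho^+$ is concave and $\rho^-$ is convex. In particular, $\Gamma>0$ for every non-affine rule that is continuous at some label in the relative interior of $\Delta$.
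\end{theorem}

\begin{proof}
Fix $(m,r)\in K$. Arbitrarily near $m$ there are labels at which $\rho$ is arbitrarily near $\rho^-(m)$, and likewise for $\rho^+(m)$. Mixtures of two such labels are feasible, which gives the upper bound.

In either limit, feasible distributions concentrate at $m$; for binned calibration this is~\eqref{eq:transport}. Since $Z$ is compact, for each $\eta>0$ all labels close enough to $m$ satisfy $\rho^-(m)-\eta\le\rho\le\rho^+(m)+\eta$. So $\liminf\phi_\alpha(m,r)\ge\operatorname{dist}(r,[\rho^-(m),\rho^+(m)])$. Taking the supremum over $K$ proves convergence.

The band $B=\{(m,r):\rho^-(m)\le r\le\rho^+(m)\}$ satisfies $Z\subseteq B\subseteq K=\conv Z$. Thus $\Gamma=0$ exactly when $B$ is convex, which is the stated condition. If it holds, then $\rho^+-\rho^-$ is concave and nonnegative. Such a function vanishes everywhere once it vanishes at an interior point. In that case $\rho^+=\rho^-$ is affine and agrees with $\rho$ on $\Y$.
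\end{proof}

The continuity point cannot be dispensed with. Consider the rule that accepts when the reduced denominator of the first coordinate is even. It is not affine, yet $\rho^-\equiv0$ and $\rho^+\equiv1$, so $\Gamma=0$.

\begin{remark}[Nearly affine rules can be maximally hard]\label{rem:entropy}
Let $\rho(y)$ be the Shannon entropy of $y$ in bits, divided by $\log_2k$. The entropy of a mixture of two distributions exceeds their average entropy by at most one bit. So $\rho$ is $(1/\log_2k)$-close to affine in the sense of~\cite{ARR}. However, the uniform mixture of the vertices shows that $J=1$.

In fact, when Nature's labels are uniform over the vertices, the constant uniform predictor is perfectly calibrated and has decision error $1$. Theorem D.4 of~\cite{ARR} would bound this error by $2/\log_2k$, so its bound fails for $k\ge5$. The cause is Claim C.14 there, whose proof applies a two-point hypothesis to a mixture of many points. Exactly affine rules are unaffected. Logarithmic losses of this kind are familiar from approximate convexity~\cite{DHR}.
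\end{remark}

\subsection{Loss-minimizing rules}

Let $\ell(t,a)\in[0,1]$ be a rational loss for type $t$ and action $a\in\{0,1\}$. Put $v_t=\ell(t,1)-\ell(t,0)$, $v_+=\max_tv_t$ and $v_-=-\min_tv_t$. As in~\cite{ARR}, we assume non-triviality: $v_+\ge0$ and $v_->0$. The loss-minimizing rule is $\rho(y)=\one[\ip vy<0]$.

Let $\Delta_0=\{y\in\Delta:\ip vy\ge0\}$ and $\Delta_1=\{y\in\Delta:\ip vy\le0\}$. Labels with $\rho=a$ are dense in $\Delta_a$. Hence
\begin{equation}\label{eq:K}
K=\bigl\{((1-r)y_0+ry_1,\ r):r\in[0,1],\ y_0\in\Delta_0,\ y_1\in\Delta_1\bigr\}.
\end{equation}

\begin{theorem}\label{thm:threshold}
Let $\theta=\max\{v_+,v_-\}/(v_++v_-)$. For every $k$, and for both class-wise and canonical ECE,
\[
\Phi_{\max}(\alpha)=\bigl(1-2\sqrt{\alpha/\theta}\bigr)_+ .
\]
In particular $\Gamma=1$.
\end{theorem}

\begin{proof}
Measure distances in total variation, and read $\alpha/0$ as $\infty$. Take $(m,r)$ as in~\eqref{eq:K} with $m\in\Delta_0$, and let $\iota$ be the distance from $m$ to $\Delta_1$. Every $\nu$ has $c(m,\nu)\ge\iota\E_\nu\rho$. Conversely, every rate $q\in[0,1]$ with $q\iota<\alpha$ is feasible. Put mass $q$ on an accepted label near the closest point of $\Delta_1$, and the rest on a rejected label near $m$. Thus $\phi_\alpha(m,r)=(r-\alpha/\iota)_+$.

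Let $\theta_\pm=v_\pm/(v_++v_-)$, and let $e_+$ and $e_-$ be vertices that maximize and minimize $v$. The point $(1-\theta_+)y_0+\theta_+e_-$ lies in $\Delta_1$ and is within $\theta_+$ of $y_0$. By convexity, $\iota\le(1-r)\theta_+$. Equality holds when $y_0=e_+$ and $\ip v{y_1}=0$. Indeed, in that case $\ip vm=(1-r)v_+$, while a move of length $s$ changes $\ip v\cdot$ by at most $s(v_++v_-)$. With $s=1-r$, the maximum over $m\in\Delta_0$ is
\[
\max_{0\le s\le1}\Bigl(1-s-\frac\alpha{s\theta_+}\Bigr)_+=\bigl(1-2\sqrt{\alpha/\theta_+}\bigr)_+ .
\]
Exchanging the two actions gives the same expression with $\theta_-$ for $m\in\Delta_1$.
\end{proof}

\section{When loss minimization limits accuracy of classifications}\label{sec:loss}

Keep the loss-minimizing rule. We represent an action function by a circuit $h:\X\to[0,1]$ that computes its acceptance probability. Its \emph{rate error} on $S$ is $|\E[h-\rho(R^*)\mid S]|$. Its expected loss exceeds that of $h'$ by $\E[(h-h')\ip v{R^*}]$. For $\eps\ge0$ define
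\[
\psi_\eps(m,r)=\min_{q\in[0,1],\ |q-r|\le\eps}\bigl(q\ip vm-\min\{0,\ip vm\}\bigr),\qquad\Psi(\eps)=\max_{p\in H}\psi_\eps(p).
\]
Since $\|v\|_\infty\le1$, the function $\psi_\eps(p)$ is $1$-Lipschitz in $p$ and in $\eps$.

\begin{theorem}\label{thm:loss}
Fix a class of Natures, $\eps\in[0,1]$ and $\eta\in(0,1]$.
\begin{enumerate}
\item In the setting of Theorem~\ref{thm:upper}, suppose the learner also receives a list of Boolean benchmark circuits. In polynomial time it can achieve rate error at most $\eps+\eta$ on every group, together with excess loss at most $\Psi(\eps)+\eta$ against every benchmark.
\item In the sense of Theorem~\ref{thm:lower}, no polynomial-time learner achieves rate error at most $\eps$ on $\X$ together with excess loss at most $\Psi(\eps)-\eta$ against both constant actions.
\item If $H=K$, then $\Psi(\eps)=\|v\|_\infty(1-\eps)^2/4$.
\end{enumerate}
\end{theorem}

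\begin{proof}
Let $\eta_0=\eta/6$.

(1) Run Proposition~\ref{prop:estimate} at accuracy $\eta_0$ on the groups, on $\X$, and on the supports of the benchmarks. Write $P(x)=(m(x),r(x))$. Let $h(x)$ be a tabulated rational in $[0,1]$ within $\eta_0$ of a minimizer in $\psi_\eps(P(x))$. By~\eqref{eq:mc}, the rate error is at most $\eps+3\eta_0$. For a benchmark $h'$, apply~\eqref{eq:mc} once on $\X$ and once on the support of $h'$:
\[
\E[(h-h')\ip v{R^*}]\le\E[(h-h')\ip v{m(x)}]+4\eta_0\le\max_{p\in N}\psi_\eps(p)+5\eta_0\le\Psi(\eps)+6\eta_0 .
\]

(2) Let $p=(m,r)\in H$ maximize $\psi_\eps$, and apply Proposition~\ref{prop:hide} to the outputs $1$ and $h$. Suppose that both are $\eta_0$-blind and that the rate error is at most $\eps$. Then $q=\E h$ satisfies $|q-r|\le\eps+\eta_0$. The excess loss over the better constant is
\[
\E[h\ip v{R^*}]-\min\{0,\E\ip v{R^*}\}\ge q\ip vm-\min\{0,\ip vm\}-2\eta_0\ge\Psi(\eps)-3\eta_0 .
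\]

(3) By~\eqref{eq:K}, for fixed $r$ the value $\ip vm$ ranges over $[-rv_-,(1-r)v_+]$. When it is nonnegative, $\psi_\eps=(r-\eps)_+\ip vm$. The maximum of $(r-\eps)_+(1-r)v_+$ over $r$ is $v_+(1-\eps)^2/4$. Negative values give $v_-(1-\eps)^2/4$ in the same way.
\end{proof}

\section{Deferred proofs}\label{sec:deferred}

\subsection{Stability}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
The function $c(m,\nu)$ is convex in $\nu$ and $1$-Lipschitz in $m$. At a point mass on $z$ it is at most $\|m-z\|$.

For the first claim we may assume $0<\eta<\alpha$. Let $c(m,\nu)\le\alpha+\eta$. Mix $\nu$ with a point mass within $\eta^2/\alpha$ of $m$, giving the point mass weight $\eta/\alpha$. Since $(1-\eta/\alpha)(\alpha+\eta)=\alpha-\eta^2/\alpha$, the mixture is feasible at level $\alpha$. Its acceptance rate differs from that of $\nu$ by at most $\eta/\alpha$.

For the second claim, a distribution feasible for $m'$ at level $\alpha$ is feasible for $m$ at level $\alpha+\|m-m'\|$. The first claim gives $\phi_\alpha(p)\le\phi_\alpha(p')+|r-r'|+\|m-m'\|/\alpha$.
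\end{proof}

\subsection{Refining grids}

\begin{proof}[Proof of Lemma~\ref{lem:compact}]
Let $A'\subseteq G'$ be nonempty, and let $A$ be the set of cells of $G$ that contain a cell of $A'$. Every $A'$-instance is an $A$-instance. An eliminator $\chi$ for $A$ gives one for $A'$: name a fixed cell of $A'$ inside $\chi(x)$. So if $A'$ is hidden, then $A$ is hidden, and $K_{A'}\subseteq K_A$. This proves $H_{G'}\subseteq H_G$.

Each $H_G$ is compact. It is nonempty because some cell contains a label of some Nature for infinitely many $n$. Any finitely many grids have a common refinement. So the sets $H_G$ have the finite intersection property, and $H\ne\emptyset$.

The compact sets $\{p\in H_G:\operatorname{dist}(p,H)\ge\eta\}$ have empty intersection, so finitely many of them already do. Take a common refinement of the corresponding grids and of a grid of mesh at most $\delta$.
\end{proof}

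\subsection{Boosting a separator}

\begin{proof}[Proof of Lemma~\ref{lem:boost}]
We may take $\sigma\le1$ rational. Draw $L$ examples. If some class does not occur, output that class as a constant function. Otherwise maintain scores $f_a:\X\to\mathbb Q$, initially zero, and put
\[
U_a=\sum_{i:\,a(x_i)=a}e^{-f_a(x_i)} .
\]
In each round, let $D_a$ give weight $e^{-f_a(x_i)}/U_a$ to each example of class $a$. Run the separator on dyadic approximations that are within total variation distance $\sigma/8$ of the $D_a$. Its success can be checked exactly, so polynomially many repetitions make all rounds succeed with probability $1-\xi/2$. We obtain $g$ and classes $a\ne a'$ with $\E_{D_a}g-\E_{D_{a'}}g\ge\sigma/2$.

With $\tau=\sigma/4$, add $\tau g$ to $f_a$ and subtract it from $f_{a'}$. This preserves the identity $\sum_af_a\equiv0$. By Hoeffding's lemma, $\prod_aU_a$ is multiplied by
\[
\E_{D_a}e^{-\tau g}\cdot\E_{D_{a'}}e^{\tau g}\le e^{-\tau\sigma/2+\tau^2}=e^{-\sigma^2/16}.
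\]
The product starts at most at $L^{|A|}$. So it is less than $1$ after a fixed number $O(\log L)$ of rounds.

Let $\vartheta_a$ be the minimum of $f_a$ over the examples of class $a$. Then $e^{-\vartheta_a}\le U_a$, so $\sum_a\vartheta_a>0$. Because $\sum_af_a(x)=0$, every $x\in\X$ has a class $a$ with $f_a(x)<\vartheta_a$. Let $\chi(x)$ be the first such class. By the choice of $\vartheta_a$, we have $\chi(x_i)\ne a(x_i)$ on the whole sample. The same is true of the constant output above.

Generalization is the Occam argument~\cite{Occam}. The function $\chi$ is described by $O(\log L)$ circuits of size $\poly(n)$ with their pairs of classes, and by one point of $\X$ for each threshold. This takes $b=\poly(n)\log L$ bits. The probability that some such function has error above $\xi$ and makes no error on the sample is at most $2^{b+1}e^{-\xi L}$. For a suitable $L=\poly(n,1/\xi)$, this is at most $\xi/2$.
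\end{proof}

\end{document}
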